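\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,bm,stmaryrd}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\calE}{\mathcal E}
\newcommand{\calG}{\mathcal G}
\newcommand{\calH}{\mathcal H}
\newcommand{\calR}{\mathcal R}
\newcommand{\calS}{\mathcal S}
\newcommand{\calT}{\mathcal T}
\newcommand{\ph}{{\bm\phi}}
\newcommand{\ps}{{\bm\psi}}
\newcommand{\ch}{{\bm\chi}}
\newcommand{\et}{{\bm\eta}}
\newcommand{\xb}{{\bm\xi}}
\newcommand{\ub}{{\bm u}}
\newcommand{\wb}{{\bm w}}
\newcommand{\nb}{{\bm n}}
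\newcommand{\yb}{{\bm y}}
\newcommand{\kb}{{\bm k}}
\newcommand{\St}{\mathrm{St}(p,V)}
\newcommand{\TS}{T_{\rm S}}
\newcommand{\Te}{T_{\rm ens}}
\newcommand{\out}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}
\title[A Grothendieck-type inequality for problems of Kohn--Sham type]
{A Grothendieck-type inequality for problems of Kohn--Sham type with complex orbitals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the Riemannian Hessian of an energy of Kohn--Sham type carries global information. Consider a critical point with $p\ge p_0$ complex orbitals and Morse index at most $p/6$, for instance a local minimizer. Its kinetic energy is within a factor $1+C/\sqrt p$ of the lowest one among all states with the same density, fractional occupations included. The constants $p_0$ and $C$ are absolute, and neither a spectral gap nor convexity nor weak interaction is assumed. For the defocusing Gross--Pitaevskii interaction, its total energy exceeds that of any other state by at most $C/\sqrt p$ times the sum of the two kinetic energies, uniformly in the interaction strength. As a consequence, the kinetic energy functionals for integer and for fractional occupations differ at most by a factor $1+C/\sqrt p$. Examples in boxes of growing dimension show that this rate is optimal for dimension-independent constants. In $\R^3$, the rate cannot be better than $p^{-3/4}$.
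\end{abstract}
\maketitle

\section{Introduction}
In the Kohn--Sham model \cite{KS65}, a ground state is computed by minimizing an energy over $p$-tuples $\ph$ of $L^2$-orthonormal orbitals, i.e., over an infinite-dimensional Stiefel manifold. The energy consists of a multiple of the kinetic energy $T(\ph)=\int|\nabla\ph|^2$ and a functional of the density $\rho(\ph)=|\ph|^2$. The Gross--Pitaevskii energy has the same form with $p=1$. Since the constraint is not convex, there can be non-global local minimizers even if the density functional is convex.

For $p=1$, the ground state is identified by its positivity, and suitable gradient flows reach it from nonnegative initial values \cite{HP20}. For $p>1$, convergence to a ground state is known near a nondegenerate minimizer \cite{SRNB09,CKL21}. Global convergence results lead to critical points \cite{ZBJ15} or require a spectral gap which is large compared to the nonlinearity \cite{LWW15}. Altmann, Peterseim, and Stykel \cite{APS23} derived the Riemannian Hessian for both models in a common framework. They proved that it is positive at a ground state which occupies the lowest $p$ levels below a gap, provided that its nonlinear part is nonnegative. In their experiments, the Newton method also performs well for strong interactions and for a graphene model in which the gap is presumably missing. This suggests the converse question: what does the Hessian at a computed state say about its optimality if there is no gap and the interaction is arbitrarily strong?

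We answer this question for complex orbitals and $p\ge p_0$. Let $\ph$ be a critical point of Morse index at most $p/6$, and let $\Te(\rho)$ be the lowest kinetic energy of a state with fractional occupations and density $\rho$. Then
\begin{equation}\label{eq:intro1}
T(\ph)\le\big(1+Cp^{-1/2}\big)\,\Te(\rho(\ph)).
\end{equation}
This includes nonconvex models such as the local density approximation. For the interaction $\frac\kappa4\int\rho^2$ with $\kappa\ge0$, we may compare with states $\ch$ of a different density and obtain
\begin{equation}\label{eq:intro2}
\calE(\ph)\le\calE(\ch)+Cp^{-1/2}\big(T(\ph)+T(\ch)\big)
\end{equation}
for the total energy. The constants $p_0$ and $C$ do not depend on the potential, the nonlinearity, the domain, or the dimension. The proof yields large values for them, so the results are of an asymptotic nature.

Since \eqref{eq:intro2} is uniform in $\kappa$, it survives the limit in which the density is prescribed. For the lowest kinetic energy $\TS(\rho)$ of $p\ge p_0$ complex orthonormal orbitals with density $\rho$, this gives
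\begin{equation}\label{eq:intro3}
\Te(\rho)\le\TS(\rho)\le\big(1+Cp^{-1/2}\big)\,\Te(\rho).
\end{equation}
The two functionals are known to differ \cite{Lie83}. The general upper bounds on $\TS$ reviewed in \cite[Sect.~4.3]{LLS19} are of the order $p^{2/d}\int|\nabla\sqrt\rho|^2$ for $d\ge2$. Bounds with the Thomas--Fermi constant were obtained for $\Te$ in \cite{LLS20} and, with an approximately prescribed density, for orthonormal orbitals in \cite{GN18}. We show that the rate in \eqref{eq:intro3} is optimal for dimension-independent constants and that the rate $p^{-1}$ fails already in $\R^3$.

The closest earlier results are the Grothendieck-type inequalities for local optimizers of low-rank semidefinite programs \cite{Mon16,MMMO17}; see \cite{GL26} for a recent extension. As in the instability theorem for harmonic maps into spheres \cite{Leu82}, their proofs average the Hessian over directions which are projected separately at each site. We borrow this idea, but here the pointwise projection destroys the orthogonality of the orbitals. Restoring it requires the inversion of $I-\calS\calS^*$, where $\calS\calS^*$ is a Berezin-type operator (cf.~\cite{IKPS20}) whose spectral gap may be arbitrarily small. Our main observation is that its trace is at most $p$. Hence, it suffices to give up $4p/3$ real directions, whereas a single unoccupied complex orbital provides $2p$ of them. A second ingredient is a variant of the trial function argument of Payne, P\'olya, and Weinberger \cite{PPW56}.

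The energy and its Hessian are introduced in Section~\ref{sect:model}. In Section~\ref{sect:directions}, we construct the test directions and derive spectral estimates from them. The inequalities \eqref{eq:intro1}--\eqref{eq:intro3} are proved in Section~\ref{sect:main}, which also contains a weaker estimate for real orbitals. The two examples which limit the rate are presented in Section~\ref{sect:examples}.
\smallskip

\textbf{Notation.} We write $\|M\|$ and $\|M\|_F$ for the spectral and the Frobenius norm, and $t_\pm=\max\{\pm t,0\}$. Spaces of matrices are regarded as real Euclidean spaces with the norm $\|\cdot\|_F$, and dimensions are real dimensions. The letters $C$ and $c$ denote positive absolute constants which may change from line to line.

\section{The Energy Functional and its Critical Points}\label{sect:model}
Let $\K\in\{\R,\C\}$ and $d\ge1$. We consider two settings. Either $\Omega\subseteq\R^d$ is an arbitrary open set and $\tilde V=H^1_0(\Omega;\K)$, or $\Omega$ is a bounded box and $\tilde V$ is $H^1(\Omega;\K)$ or its periodic subspace. We set $V=\tilde V^p$ and $\tilde V_4=\tilde V\cap L^4(\Omega)$. Note that $\tilde V_4=\tilde V$ for $d\le4$.

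A frame $\ub=(u_1,\dots,u_h)$ is regarded as a row vector. We write
\[
\ub\cdot\wb=\re\sum_j\overline{u_j}w_j,\qquad \rho(\ub)=|\ub|^2=\ub\cdot\ub,\qquad T(\ub)=\int_\Omega|\nabla\ub|^2\dd x .
\]
The matrix $\out\ub\wb=\int_\Omega\ub^*\wb\dd x$ has the entries $(u_i,w_j)=\int_\Omega\overline{u_i}w_j\dd x$. The Stiefel manifold is $\St=\{\ph\in V:\out\ph\ph=I\}$.

\subsection{Energy and applications}
For $\ph\in\tilde V_4^p$ with density $\rho=\rho(\ph)$, we consider
\begin{equation}\label{eq:energy}
\calE(\ph)=\frac12T(\ph)+\int_\Omega\vartheta\rho\dd x+\frac12\int_\Omega\varGamma(\rho)\dd x+\frac\alpha2D(\rho,\rho),
\end{equation}
where $D(f,g)=\iint f(x)g(y)|x-y|^{-1}\dd x\dd y$. The following is assumed throughout.

\begin{assumption}[Data]
The potential $\vartheta\in L^2(\Omega)+L^\infty(\Omega)$ is real, $\alpha\ge0$, and $\alpha=0$ unless $d=3$. The function $\varGamma\in C^1[0,\infty)\cap C^2(0,\infty)$ satisfies $\varGamma(0)=0$, and $(|\varGamma'(t)|+t|\varGamma''(t)|)/(1+t)$ is bounded.
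\end{assumption}

The size of the data will not enter any constant.

\begin{example}[Gross--Pitaevskii interaction]
The choice $\varGamma(\rho)=\frac\kappa2\rho^2$ and $\alpha=0$ gives the Gross--Pitaevskii model for $p=1$ and its analogue for orthonormal orbitals for $p>1$.
\end{example}

\begin{example}[Kohn--Sham model]
For $d=3$, $\alpha=1$, and the Coulomb potential $\vartheta$ of finitely many nuclei, we obtain the Kohn--Sham model in a local density approximation. A typical nonlinearity is the concave exchange term $\varGamma(\rho)=-\frac32(3/\pi)^{1/3}\rho^{4/3}$. The case $\varGamma=0$ is the reduced Hartree--Fock model.
\end{example}

\subsection{The Riemannian Hessian}
For $\ph\in\St\cap\tilde V_4^p$, the effective potential $v=2\vartheta+\varGamma'(\rho)+2\alpha\rho*|\cdot|^{-1}$ belongs to $L^2(\Omega)+L^\infty(\Omega)$. It defines the forms
\[
\tilde a_\ph(u,w)=\int_\Omega\nabla\overline u^{\,T}\nabla w+v\,\overline uw\dd x,\qquad a_\ph(\ub,\wb)=\re\sum_j\tilde a_\ph(u_j,w_j).
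\]
The frame $\ph$ is a \emph{critical point} if, after multiplication by a unitary matrix from the right,
\begin{equation}\label{eq:NLEVP}
\tilde a_\ph(u,\phi_j)=\lambda_j(u,\phi_j)\qquad\text{for all }u\in\tilde V_4
\end{equation}
with $\lambda_1\le\dots\le\lambda_p$. We always use this representative. It is \emph{not} assumed that the $\lambda_j$ are the lowest eigenvalues of $\tilde a_\ph$. We set
\[
Q(\ub,\wb)=\re\sum_{j=1}^p\big(\tilde a_\ph(u_j,w_j)-\lambda_j(u_j,w_j)\big),\qquad Q(\ub)=Q(\ub,\ub).
\]
On the horizontal space $\calH_\ph=\{\et\in\tilde V_4^p:\out\ph\et=0\}$, the quadratic form of the Riemannian Hessian reads
\begin{equation}\label{eq:Hess}
\Hess_\ph(\et)=Q(\et)+b(\ph\cdot\et),\qquad b(\zeta)=2\int_{\{\rho>0\}}\varGamma''(\rho)\zeta^2\dd x+4\alpha D(\zeta,\zeta);
\end{equation}
see \cite[Sect.~3]{APS23}. For both fields, this follows by expanding $\calE$ to second order along the curve $(\ph+t\et)(I+t^2\out\et\et)^{-1/2}$. The \emph{Morse index} of $\ph$ is the maximal dimension of a real subspace of $\calH_\ph$ on which \eqref{eq:Hess} is negative definite. Local minimizers have index zero.

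\subsection{Fractional occupations}
An \emph{ensemble} is a finite or countable frame $\ch=(\chi_1,\chi_2,\dots)$ with components in $\tilde V$ such that
\[
\out\ch\ch\le I,\qquad\tr\out\ch\ch=p,\qquad T(\ch)<\infty.
\]
Every element of $\St$ is an ensemble. The quantities $T(\ch)$ and $\rho(\ch)$ only depend on the operator $\sum_a\chi_a(\chi_a,\cdot)$. Hence, one may assume that $\chi_a=\sqrt{\nu_a}\,u_a$ with orthonormal $u_a$ and occupation numbers $\nu_a\in(0,1]$. We have $|\ch|\in\tilde V$ and $T(|\ch|)\le T(\ch)$. If $\rho(\ch)\in L^2(\Omega)$, which is automatic for $d\le4$, then $\calE(\ch)$ and $a_\ph(\ch,\ch)$ are well-defined. For the density $\rho$ of an ensemble, we define
\begin{align*}
\TS(\rho)&=\inf\{T(\ph):\ph\in\St,\ \rho(\ph)=\rho\},\\
\Te(\rho)&=\inf\{T(\ch):\ch\text{ ensemble},\ \rho(\ch)=\rho\}.
\end{align*}

\section{Density-preserving Directions on the Stiefel Manifold}\label{sect:directions}
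In this section, $\ph$ is a fixed critical point with density $\rho$. We set $\beta=\varGamma''(\rho)_+$ on $\{\rho>0\}$ and $\beta=0$ elsewhere. The form $b$ in \eqref{eq:Hess} may be arbitrarily large, so we look for horizontal directions with $\ph\cdot\et=0$. For the comparison of different densities, we relax this condition wherever a given majorant $\omega$ exceeds $|\ph|$.

\begin{assumption}[Test frame]\label{ass:test}
The real function $\omega\in\tilde V_4$ and the frame $\ps\in\tilde V^h$ satisfy
\[
|\ph|\le\omega,\qquad|\ps|\le2\omega,\qquad\out\ph\ps=0,\qquad\out\ps\ps\le I.
\]
\end{assumption}

With $\sigma=\omega^2-\rho\ge0$, we define the remainder
\begin{equation}\label{eq:remainder}
\calR(\omega)=\int_\Omega\beta\sigma^2\dd x+\alpha\int_{\{\sigma>0\}}\omega^{8/3}\dd x,
\end{equation}
which vanishes for $\omega=|\ph|$. On $\{\omega>0\}$, we use the measure $\mathrm d\mu=\omega^2\dd x$ and the frames $\nb=\ph/\omega$ and $\yb=\ps/\omega$. Thus, $|\nb|\le1$ and $|\yb|\le2$. Both frames are extended by zero.

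\subsection{Construction of the directions}
For $G\in\K^{h\times p}$, the frame $\ps G$ is horizontal but changes the density. The next lemma corrects this.

\begin{lemma}\label{lem:construction}
Under Assumption~\ref{ass:test}, there are a real subspace $\calG\subseteq\K^{h\times p}$ of codimension at most $4p/3$ and a real-linear map $G\mapsto S_G$ from $\calG$ to the Hermitian $p\times p$ matrices such that
\[
f_G=\nb\cdot(\yb G)+\nb S_G\nb^*,\qquad\et_G=\ps G-f_G\ph+\ph S_G
\]
satisfy $S_G=\out\ph{f_G\ph}$, $\et_G\in\calH_\ph$, $\ph\cdot\et_G=\sigma f_G$, and
\begin{equation}\label{eq:fbounds}
\|S_G\|_F\le4\|G\|_F,\qquad|f_G|\le6\|G\|_F,\qquad\|f_G\|_{L^2(\mu)}\le5\|G\|_F.
\end{equation}
\end{lemma}

\begin{proof}
Define $\calS f=\out\ph{f\ph}=\int f\,\nb^*\nb\dd\mu$, which maps the real space $L^2(\mu)$ to the Hermitian matrices. Its adjoint is $\calS^*S=\nb S\nb^*$. Since
\[
\int(\nb S\nb^*)^2\dd\mu\le\int_\Omega|\ph S|^2\dd x=\|S\|_F^2,
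\]
both operators have norm at most one. Moreover,
\[
\tr(\calS\calS^*)=\int\|\nb^*\nb\|_F^2\dd\mu=\int|\nb|^4\dd\mu\le\int_\Omega\rho\dd x=p.
\]
Hence, the span $\mathcal Z$ of the eigenvectors of $\calS\calS^*$ with eigenvalues larger than $3/4$ has dimension at most $4p/3$.

The function $g_G=\nb\cdot(\yb G)$ satisfies $|g_G|\le2\|G\|_F$ and $\|g_G\|_{L^2(\mu)}\le\|\ps G\|_{L^2}\le\|G\|_F$. We set
\[
\calG=\{G:\calS g_G\perp\mathcal Z\},\qquad S_G=(I-\calS\calS^*)^{-1}\calS g_G,
\]
where the inverse is taken on $\mathcal Z^\perp$ and has norm at most $4$. This gives \eqref{eq:fbounds}. Further, $\calS f_G=\calS g_G+\calS\calS^*S_G=S_G$, so that $\out\ph{\et_G}=0$, and
\[
\ph\cdot\et_G=\omega^2g_G-\rho f_G+\omega^2\nb S_G\nb^*=\sigma f_G.
\]

It remains to check the regularity. Each of the frames $f_G\ph$, $f_G^2\ph$, and $f_G\ps G$ is a function of $(\omega,\ph,\ps)$ which is positively homogeneous of degree one and smooth for $\omega>0$. The arguments lie in the closed cone $\{|\ph|\le\omega,\ |\ps|\le2\omega\}$. After a homogeneous cut-off outside this cone, the functions are Lipschitz continuous and smooth away from the origin. Therefore, all three frames belong to $V$. Their gradients are given by the usual rules almost everywhere on $\{\omega>0\}$ and vanish almost everywhere on $\{\omega=0\}$. Being bounded by multiples of $\omega$, the frames belong to $\tilde V_4^p$.
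\end{proof}

The total cost of these corrections is controlled by kinetic energies, regardless of the number of directions.

\begin{lemma}\label{lem:cost}
Under Assumption~\ref{ass:test}, every orthonormal family $(G_r)$ in $\calG$ satisfies
\[
\sum_r\big(\Hess_\ph(\et_{G_r})-Q(\ps G_r)\big)\le C\big(T(\ph)+T(\ps)+T(\omega)+\calR(\omega)\big).
\]
\end{lemma}

\begin{proof}
Fix $G\in\calG$, omit the index, and set $\xb=\ps G$ and $\ub=\xb-f\ph$. By \eqref{eq:NLEVP},
\[
Q(\ph S,\wb)=\re\sum_{i,j}(\lambda_i-\lambda_j)\overline{S_{ij}}\,\out\ph\wb_{ij}.
\]
Since $|S_{ij}|=|S_{ji}|$, this vanishes whenever $\out\ph\wb=\pm S$, in particular for $\wb=\ub$ and $\wb=\ph S$. Hence, $Q(\et)=Q(\ub)$.

Next, let $\wb=f^2\ph-2f\xb$. We have $|u_j|^2-|\xi_j|^2=\re(\overline{\phi_j}w_j)$ for every $j$, and expanding the squares gives
\[
|\partial_i\ub|^2-|\partial_i\xb|^2-\partial_i\ph\cdot\partial_i\wb=\rho\,(\partial_if)^2-2\,\partial_if\,(\ph\cdot\partial_i\xb-\xb\cdot\partial_i\ph).
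\]
Thus, $v$ and the $\lambda_j$ cancel in $Q(\ub)-Q(\xb)-Q(\ph,\wb)$. As $Q(\ph,\wb)=0$, we obtain
\begin{equation}\label{eq:identity}
Q(\et_G)-Q(\ps G)=\sum_{i=1}^d\int|\nb|^2(\partial_if_G)^2-2\,\partial_if_G\,J_{i,G}\dd\mu
\end{equation}
with $J_{i,G}=\nb\cdot(\partial_i\yb\,G)-(\yb G)\cdot\partial_i\nb$.

We now use that a real-linear functional $L$ on $\calG$ satisfies $\sum_rL(G_r)^2\le\|L\|^2$. At almost every point, $\partial_if_G$ and $J_{i,G}$ are such functionals. By \eqref{eq:fbounds}, their norms are at most $10|\partial_i\nb|+|\partial_i\yb|$. In addition,
\[
\omega|\partial_i\nb|\le|\partial_i\ph|+|\partial_i\omega|,\qquad\omega|\partial_i\yb|\le|\partial_i\ps|+2|\partial_i\omega|.
\]
Hence, the sum of \eqref{eq:identity} over all $G_r$ is at most $C(T(\ph)+T(\ps)+T(\omega))$.

It remains to estimate $\sum_rb(\sigma f_{G_r})$. Since $\sum_rf_{G_r}^2\le36$, the local part is at most $72\int\beta\sigma^2$. For the Coulomb part, we combine the formula
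\[
D(\zeta,\zeta)=\frac1\pi\int_{\R^3}\int_0^\infty\Big(\int_{B(z,t)}\zeta\dd x\Big)^2\frac{\mathrm dt}{t^5}\dd z
\]
from \cite{FL86} with the maximal function argument of \cite{Lie79}. Let $w=\omega^2$ on $\{\sigma>0\}$ and $w=0$ elsewhere, and let $w^*$ be its Hardy--Littlewood maximal function. Then $m=\int_{B(z,t)}w\le Ct^3w^*(z)$. By \eqref{eq:fbounds}, the functional $G\mapsto\int_{B(z,t)}\sigma f_G$ has norm at most $\min\{6m,5\sqrt m\}$. Integration in $t$ and the maximal inequality in $L^{4/3}$ yield
\[
\sum_rD(\sigma f_{G_r},\sigma f_{G_r})\le C\int_{\R^3}(w^*)^{4/3}\dd z\le C\int_{\R^3}w^{4/3}\dd x.\qedhere
\]
\end{proof}

\subsection{Spectral estimates}
For a test frame $\ps$, we define the Hermitian matrices
\begin{equation}\label{eq:Mj}
M_j=\big[\tilde a_\ph(\psi_a,\psi_b)-\lambda_j(\psi_a,\psi_b)\big]_{a,b=1}^h,\qquad j=1,\dots,p.
\end{equation}
The real quadratic form $q(G)=Q(\ps G)$ on $\K^{h\times p}$ acts by $M_j$ on the $j$th column of $G$. Its eigenvalues are therefore those of $M_1,\dots,M_p$, each counted twice if $\K=\C$. We denote their negative parts by $s_1\ge s_2\ge\dots\ge0$ and continue this list by zeros.

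\begin{proposition}[Trace inequality]\label{prop:trace}
Let the Morse index of $\ph$ be at most $p/6$. Under Assumption~\ref{ass:test}, we have
\[
\sum_{r>3p/2}s_r\le C\big(T(\ph)+T(\ps)+T(\omega)+\calR(\omega)\big).
\]
\end{proposition}

\begin{proof}
The form $G\mapsto\Hess_\ph(\et_G)$ on $\calG$ has at most $p/6$ negative eigenvalues. It is thus nonnegative on a subspace $\calG'\subseteq\calG$ whose codimension in $\K^{h\times p}$ is at most $4p/3+p/6=3p/2$. Let $(G_r)$ be an orthonormal eigenbasis of the negative spectral subspace of $q|_{\calG'}$. By the interlacing theorem,
\[
\sum_{r>3p/2}s_r\le-\sum_rq(G_r)\le\sum_r\big(\Hess_\ph(\et_{G_r})-Q(\ps G_r)\big),
\]
and Lemma~\ref{lem:cost} applies.
\end{proof}

As a first application, we show that most occupied levels are close to the highest one.

\begin{lemma}[Spread of the occupied levels]\label{lem:spread}
Let the Morse index of $\ph$ be at most $p/6$ and let $\ell=\lceil p/8\rceil$. Then $\delta=\lambda_p-\lambda_\ell$ satisfies $\delta\le CT(\ph)/p$.
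\end{lemma}

\begin{proof}
We may assume that $\delta>0$. Then $p\ge2$ and $T=T(\ph)>0$. Let $R\ge3$ be a parameter, on which the constants below do not depend. We choose $k$ with
\[
R\sqrt{T/p}\le k\le2R\sqrt{T/p}.
\]
In the setting of a box, let $x_1\in(0,L)$ run along a longest edge and choose $k$ in addition as a multiple of $2\pi/L$. This is possible because $T\ge(p-1)\pi^2/L^2$. In all settings, the following integrations by parts then produce no boundary terms.

Let $c_\nu=\sqrt2\cos(\nu kx_1)$. We consider the frame $\wb$ with the $h=16\ell\ge2p$ components $w_a=c_\nu\phi_i$, where $a=(\nu,i)$, $1\le\nu\le16$, and $1\le i\le\ell$. It satisfies $|\wb|^2\le32\rho$ and $\out\wb\wb\le32I$. Hence, its projection $\ub=\wb-\ph\out\ph\wb$ and the matrix $N=\out\ub\ub$ satisfy
\begin{equation}\label{eq:ubounds}
\out\ph\ub=0,\qquad N\le32I,\qquad|\ub|\le2\sqrt{32}\,|\ph|,\qquad T(\ub)\le CR^2T.
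\end{equation}
For an integer $m\ne0$, we have
\[
\out\ph{\cos(mkx_1)\ph}=-\frac1{mk}\big(\out{\sin(mkx_1)\partial_1\ph}\ph+\out\ph{\sin(mkx_1)\partial_1\ph}\big).
\]
By Bessel's inequality, this matrix has Frobenius norm at most $2\sqrt T/k\le2\sqrt p/R$. Together with $c_\nu c_{\nu'}=\cos((\nu-\nu')kx_1)+\cos((\nu+\nu')kx_1)$, this gives
\begin{equation}\label{eq:gram}
\|N-I\|_F\le\|\out\wb\wb-I\|_F+\sqrt{32}\,\|\out\ph\wb\|_F\le C\sqrt p/R.
\end{equation}

For $b=(\nu,i)$, set $d_b=\lambda_p-\lambda_i\ge\delta$ and $z_b=-c_\nu''\phi_i-2c_\nu'\partial_1\phi_i$. Equation \eqref{eq:NLEVP} and an integration by parts show that $\tilde a_\ph(u_a,w_b)=\lambda_i(u_a,w_b)+(u_a,z_b)$. Since $u_a$ is orthogonal to all $\phi_j$, we may replace $w_b$ by $u_b$ here. Thus,
\[
A_{ab}:=\tilde a_\ph(u_a,u_b)-\lambda_pN_{ab}=-d_bN_{ab}+Z_{ab}=-d_aN_{ab}+\overline{Z_{ba}},\qquad Z_{ab}=(u_a,z_b),
\]
where the last representation follows from the Hermitian symmetry. By \eqref{eq:ubounds}, we have $\|Z\|_F\le C(k^2\sqrt p+k\sqrt T)\le CR^2T/\sqrt p$.

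We rescale by $t_a=(\delta/d_a)^{1/2}\le1$ and set $A'_{ab}=t_at_bA_{ab}$. Note that $t_at_b\min\{d_a,d_b\}\le\delta$, with equality for $a=b$. Using the representation with the smaller one of $d_a$ and $d_b$, we get
\[
|(A'+\delta I)_{ab}|\le\delta|(N-I)_{ab}|+|Z_{ab}|+|Z_{ba}|.
\]
With \eqref{eq:gram}, it follows that $\|A'+\delta I\|_F\le C_1\sqrt p\,(\delta/R+R^2T/p)$ for an absolute constant $C_1$.

By \eqref{eq:ubounds}, the functions $\psi_a=t_au_a/\sqrt{32}$ and $\omega=|\ph|$ satisfy Assumption~\ref{ass:test}, and $M_p=A'/32$. Let $m_1\le\dots\le m_h$ be the eigenvalues of $A'$, so that $32s_r\ge-m_r$. Summing over the $\lceil p/2\rceil$ indices with $3p/2<r\le2p$, we conclude from Proposition~\ref{prop:trace} that
\[
CR^2T\ge\tfrac12p\delta-\sqrt p\,\|A'+\delta I\|_F\ge\big(\tfrac12-C_1/R\big)p\delta-C_1R^2T.
\]
The choice $R=\max\{3,4C_1\}$ proves the claim.
\end{proof}

\section{Near-optimality of Critical Points}\label{sect:main}

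\subsection{An approximate Aufbau principle}
The Aufbau principle states that the orbitals occupy the lowest levels of their own Hamiltonian. Equivalently, $a_\ph(\ph,\ph)\le a_\ph(\ch,\ch)$ for all ensembles $\ch$. Our main result bounds the violation of this inequality.

\begin{theorem}[Approximate Aufbau principle]\label{th:main}
There is an absolute constant $C_0$ with the following property. Let $\ph$ be a critical point of \eqref{eq:energy} with Morse index at most $p/6$, let $\ch$ be an ensemble with $\rho(\ch)\in L^2(\Omega)$, and let $\omega=\max\{|\ph|,|\ch|\}$. If $\K=\C$, then
\begin{equation}\label{eq:main}
a_\ph(\ph,\ph)-a_\ph(\ch,\ch)\le\frac{C_0}{\sqrt p}\big(T(\ph)+T(\ch)+\calR(\omega)\big)
\end{equation}
with $\calR$ from \eqref{eq:remainder}. If $\K=\R$, the same holds with the additional term $(\lambda_p-\lambda_\perp)_+$ on the right-hand side, where $\lambda_\perp$ is the infimum of $\tilde a_\ph(u,u)$ over all normalized $u\in\tilde V_4$ orthogonal to $\phi_1,\dots,\phi_p$.
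\end{theorem}

\begin{proof}
Let $\calT=T(\ph)+T(\ch)+\calR(\omega)$, which we may assume to be finite. Let $\ps$ consist of the first $h$ components of $\ch-\ph\out\ph\ch$. Since $\|\out\ph\ch\|\le1$, Assumption~\ref{ass:test} is satisfied and $T(\ps)+T(\omega)\le3(T(\ph)+T(\ch))$. Proposition~\ref{prop:trace} and Lemma~\ref{lem:spread} yield
\begin{equation}\label{eq:two}
\sum_{r>3p/2}s_r\le C\calT,\qquad\delta=\lambda_p-\lambda_\ell\le C\calT/p.
\end{equation}
The matrices \eqref{eq:Mj} satisfy $M_1\ge\dots\ge M_p$, and $M_j\le M_p+\delta I$ for $j\ge\ell$.

We first treat the eigenvalues which are missing in \eqref{eq:two}. Let $s_*$ be the negative part of the lowest eigenvalue of $M_p$ if $\K=\C$, and of the second lowest one if $\K=\R$ (with $s_*=0$ if there is none). If $s_*>0$, each $j\ge\ell$ contributes two entries of size at least $s_*-\delta$ to the list $(s_r)$. These are $2(p-\ell+1)>7p/4$ entries, so at least $p/4$ of them occur in the sum in \eqref{eq:two}. Hence,
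\[
s_*\le\delta+C\calT/p\le C\calT/p.
\]
Let $t_j$ be the sum of the negative parts of the eigenvalues of $M_j$, where the lowest eigenvalue is omitted if $\K=\R$. All summands are at most $s_*$, and therefore
\[
\sum_{j=1}^pt_j\le\tfrac32p\,s_*+\sum_{r>3p/2}s_r\le C\calT.
\]
We set $m=p+1-\lceil\sqrt p\,\rceil$ and note that $m\ge\ell$. Since $t_j$ is nondecreasing in $j$, we get $t_m\le C\calT/\sqrt p$. For $\K=\C$, this implies
\begin{equation}\label{eq:trM}
-\tr M_m\le C\calT/\sqrt p.
\end{equation}
For $\K=\R$, the omitted eigenvalue adds at most $(\lambda_p-\lambda_\perp)_+$ to the right-hand side.

Finally, let $\theta_j=\sum_a|(\phi_j,\chi_a)|^2\in[0,1]$. By \eqref{eq:NLEVP}, the span of the $\phi_j$ and its orthogonal complement are also orthogonal with respect to $\tilde a_\ph$. Since $\ph$ and $\ch$ both have mass $p$, we obtain
\[
a_\ph(\ph,\ph)-a_\ph(\ch,\ch)=\sum_{j=1}^p(\lambda_j-\lambda_m)(1-\theta_j)-\lim_h\tr M_m,
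\]
where $h$ increases to the length of $\ch$. The terms with $j\le m$ are nonpositive, and the others add up to at most $\sqrt p\,\delta$. The claim follows from \eqref{eq:two} and \eqref{eq:trM}.
\end{proof}

\subsection{Consequences for the energy}
From now on, $\K=\C$. We set $p_0=4C_0^2$ and $\varepsilon_p=C_0/\sqrt p$. For $p\ge p_0$, we have $\varepsilon_p\le1/2$ and $(1+\varepsilon_p)/(1-\varepsilon_p)\le1+4\varepsilon_p$.

\begin{theorem}[Near-optimality]\label{th:energy}
Let $\K=\C$ and $p\ge p_0$, and let $\ph$ be a critical point of \eqref{eq:energy} with Morse index at most $p/6$.
\begin{enumerate}
\item[(a)] We have $T(\ph)\le(1+4\varepsilon_p)\,\Te(\rho(\ph))$.
\item[(b)] If $\varGamma(\rho)=\frac\kappa2\rho^2$ with $\kappa\ge0$, then every ensemble $\ch$ with $\rho(\ch)\in L^2(\Omega)$ satisfies
\[
\calE(\ph)\le\calE(\ch)+\frac{\varepsilon_p}2\Big(T(\ph)+T(\ch)+\alpha\int_\Omega\rho(\ch)^{4/3}\dd x\Big).
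\]
If, in addition, $\alpha=0$ and $\vartheta\ge0$, then $\calE(\ph)\le(1+4\varepsilon_p)\,\calE(\ch)$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\rho(\ch)=\rho(\ph)$, then $\calR(\omega)=0$ and the left-hand side of \eqref{eq:main} equals $T(\ph)-T(\ch)$. This proves (a). For (b), let $\zeta=\rho(\ch)-\rho(\ph)$. Then
\[
\calE(\ph)-\calE(\ch)=\frac12\big(a_\ph(\ph,\ph)-a_\ph(\ch,\ch)\big)-\frac\kappa4\int_\Omega\zeta^2\dd x-\frac\alpha2D(\zeta,\zeta).
\]
We insert \eqref{eq:main} and use $\calR(\omega)\le\kappa\int\zeta^2+\alpha\int\rho(\ch)^{4/3}$. Since $\varepsilon_p\le1/2$ and $D(\zeta,\zeta)\ge0$, the terms containing $\zeta$ have a nonpositive sum. The last assertion follows from $T\le2\calE$.
\end{proof}

Thus, a critical point which violates one of these bounds has more than $p/6$ independent directions of negative curvature. For nonconvex $\varGamma$, part (a) makes no statement on the optimality of the density itself.

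\begin{remark}[A single orbital]
Some restriction on $p$ is necessary. In a periodic box, let $p=1$, $\vartheta=0$, $\alpha=0$, and $\varGamma(\rho)=\frac\kappa2\rho^2$. A plane wave $\phi=|\Omega|^{-1/2}e^{\mathrm ikx_1}$ is a critical point. For $\eta=(f+\mathrm ig)\phi$ with real $f$ and $g$, the Hessian equals $\int\rho\,(|\nabla f|^2+|\nabla g|^2+4kf\partial_1g+2\kappa\rho f^2)$. It is nonnegative if $\kappa\rho\ge2k^2$, although $T(\phi)=k^2$ and $\Te(\rho)=0$.
\end{remark}

\subsection{Integer versus fractional occupations}
We now let the interaction strength tend to infinity.

\begin{theorem}[Kinetic energy functionals]\label{th:TS}
Let $\K=\C$ and $p\ge p_0$. Then the density $\rho$ of any ensemble satisfies
\[
\Te(\rho)\le\TS(\rho)\le(1+4\varepsilon_p)\,\Te(\rho).
\]
\end{theorem}

\begin{proof}
The first inequality is clear. Suppose that $\ph_k\in\St$ is bounded in $V$ and that $\rho(\ph_k)\to\rho$ in $L^1$. The densities are then tight. By Rellich's theorem, a subsequence converges weakly in $V$ and strongly in $L^2$ to an element of $\St$ with density $\rho$. Hence,
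\begin{equation}\label{eq:lsc}
\TS(\rho)\le\liminf_kT(\ph_k).
\end{equation}
In particular, $\TS$ is lower semicontinuous in $L^1$.

We have to show that $\TS(\rho(\ch))\le(1+4\varepsilon_p)T(\ch)$ for every ensemble $\chi_a=\sqrt{\nu_a}\,u_a$. If $\ch$ is infinite, we truncate it and add the missing mass to one fixed occupation number $\nu_a<1$. We then approximate the remaining $u_a$ in $\tilde V$ by bounded functions of bounded support and orthonormalize them. Both steps change $T(\ch)$, and $\rho(\ch)$ in $L^1$, by arbitrarily small amounts. By the semicontinuity, we may thus assume that $\rho=\rho(\ch)$ is bounded. After shrinking $\Omega$ in the Dirichlet setting, we may also assume that $\Omega$ is bounded.

For $\vartheta=-\frac\kappa2\rho$, $\varGamma(t)=\frac\kappa2t^2$, and $\alpha=0$, the energy equals $\frac12T(\ph)+\frac\kappa4\|\rho(\ph)-\rho\|_{L^2}^2$ up to a constant. By the direct method, it has a minimizer $\ph_\kappa\in\St\cap\tilde V_4^p$ for each $\kappa>0$. Theorem~\ref{th:energy}(b) gives
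\[
(1-\varepsilon_p)T(\ph_\kappa)+\frac\kappa2\|\rho(\ph_\kappa)-\rho\|_{L^2}^2\le(1+\varepsilon_p)T(\ch).
\]
We let $\kappa\to\infty$ and apply \eqref{eq:lsc}.
\end{proof}

\section{Examples and Lower Bounds}\label{sect:examples}
Both examples of this section combine a small system which favors fractional occupations with many separate one-particle systems of low kinetic energy. They rely on the following observation. Let $P$ be the matrix of the orthogonal projector onto the span of $\ph\in\St$ in an orthonormal basis of $L^2(\Omega)$, and let $K$ be the principal submatrix for a finite index set $F$. From $P^2=P$, we get $\sum_{a\ne b}|P_{ab}|^2=P_{bb}(1-P_{bb})$ and $\tr(K-K^2)=\sum_{a\in F,\,b\notin F}|P_{ab}|^2$. Moreover, $\|\re K\|_F^2-\|\im K\|_F^2=\tr(K\overline K)\ge0$, where the real and imaginary parts are taken entrywise. Hence,
\begin{equation}\label{eq:purity}
\|\re K\|_F^2\ge\frac12\tr K^2\ge\frac12\tr K-\frac12\sum_{b\notin F}P_{bb}(1-P_{bb}).
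\end{equation}

\subsection{Optimality of the rate}

\begin{theorem}\label{th:sharp}
For every $p\ge16$, there are a box $\Omega$ of dimension at most $\sqrt p+1$ and a density $\rho$ of mass $p$ such that $0<\Te(\rho)<\infty$ and $\TS(\rho)\ge(1+cp^{-1/2})\,\Te(\rho)$ for $\tilde V=H^1(\Omega;\C)$.
\end{theorem}

\begin{proof}
Let $m=4\lfloor\sqrt p/4\rfloor$ and $M=p-1-m/4$. We compose $\Omega=(0,L)\times(0,\pi)^m$ of one slab $\Omega_0$ of length $\pi$ and $M$ slabs $\Omega_l$ of length $\pi\sqrt m$. Let $A$ be the direct sum of $-\Delta-2$ on $\Omega_0$ and $-\Delta-2/m$ on the other slabs, with Dirichlet conditions on the two end faces of each slab and Neumann conditions elsewhere.

On $\Omega_0$, the operator $A$ has the simple eigenvalue $-1$ with normalized eigenfunction $u_0$. Its kernel is spanned by $u_i=z_iu_0$, $i=1,\dots,m$, where $z_i=\sqrt2\cos x_{i+1}$. All other eigenvalues are at least $1$. On $\Omega_l$, $l\geq1$, it has the simple eigenvalue $-1/m$ with normalized eigenfunction $w_l$, and all other eigenvalues are at least $1/m$. We consider the ensemble
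\[
\ch=\big(u_0,\tfrac12u_1,\dots,\tfrac12u_m,w_1,\dots,w_M\big),\qquad T(\ch)=1+\frac m2+\frac Mm\le3\sqrt p,
\]
and its density $\rho$. It suffices to show that $\Delta_\ph=T(\ph)-T(\ch)\ge c$ for every $\ph\in\St$ with density $\rho$.

Such a frame vanishes on the end faces of the slabs. We represent its projector $P$ in an eigenbasis of $A$ with eigenvalues $e_b$, in which each function is supported in one slab. Since $\ph$ and $\ch$ have the same mass in each slab,
\begin{equation}\label{eq:excess}
\Delta_\ph=\sum_{e_b<0}|e_b|(1-P_{bb})+\sum_{e_b>0}e_bP_{bb}.
\end{equation}
Let $K$ be the block of $P$ belonging to $u_1,\dots,u_m$ and let $Y=\re K-\frac14I$. Then $\|Y\|\le1$, and \eqref{eq:purity} and \eqref{eq:excess} give
\begin{equation}\label{eq:Ylower}
\|Y\|_F^2=\|\re K\|_F^2-\tfrac12\tr K+\tfrac m{16}\ge m\big(\tfrac1{16}-\tfrac12\Delta_\ph\big).
\end{equation}

To obtain an upper bound, we test the equality of the densities on $\Omega_0$ with
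\[
W=\sum_{i<j}Y_{ij}z_iz_j+2\sum_iY_{ii}(z_i^2-1).
\]
With respect to $u_0^2\dd x$, the $z_i$ are independent with the first four moments $0,1,0,\frac32$. Hence, $(u_i,Wu_j)=Y_{ij}$ for $i,j\ge1$, and $\|Wu_0\|_{L^2}^2\le2\|Y\|_F^2\le2m$. Since $z_i^2\le2$, we also have $|W|\le4m$ and $\sum_{i\ge1}\|Wu_i\|_{L^2}^2\le4m^2$.

Let $X$ be the compression of $P-\sum_a\chi_a(\chi_a,\cdot)$ to $L^2(\Omega_0)$, so that $\tr(WX)=0$. Let $\Pi$ be the projector onto $\ker A$ and $\Pi'=I-\Pi$. By \eqref{eq:excess}, the Hilbert--Schmidt norm of $\Pi X\Pi'$ is at most $\Delta_\ph^{1/2}$. The operator $\Pi'X\Pi'$ consists of the entry $P_{00}-1$, a nonnegative block, and two off-diagonal blocks of rank at most one. Again by \eqref{eq:excess}, its trace norm is at most $\Delta_\ph+2\Delta_\ph^{1/2}$. Therefore,
\[
\|Y\|_F^2=\tr(W\Pi X\Pi)\le4m\Delta_\ph^{1/2}+4m\big(\Delta_\ph+2\Delta_\ph^{1/2}\big).
\]
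A comparison with \eqref{eq:Ylower} shows that $\Delta_\ph\ge c$.
\end{proof}

Theorem~\ref{th:TS} was deduced from \eqref{eq:main} without loss in the rate. Hence, the factor $C_0/\sqrt p$ in \eqref{eq:main} cannot be replaced by a dimension-independent quantity of order $o(p^{-1/2})$ either.

\subsection{A three-dimensional example}
In view of the bound of order $1/k$ for rank-$k$ problems in \cite{MMMO17}, one might expect the rate $p^{-1}$ in a fixed dimension. This is false in $\R^3$. The following density models a complete graph by two layers of crossing rods.

\begin{theorem}\label{th:3d}
For $\tilde V=H^1(\R^3;\C)$ and every sufficiently large $p$, there is a compactly supported density $\rho$ of mass $p$ such that $\Te(\rho)<\infty$ and $\TS(\rho)\ge(1+cp^{-3/4})\,\Te(\rho)$.
\end{theorem}

\begin{proof}
Let $N=4\lfloor p^{1/4}/4\rfloor$ and $\tau=\theta^2N^{-3}$. The number $\theta\in(0,1)$ is fixed at the end, and the constants $C$ do not depend on it.

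\emph{The density.} For $i,j=1,\dots,N$ and $I_i=(N+i-1,N+i)$, we define the rods
\[
B_i=(0,3N)\times I_i\times(-1,0),\qquad B_{N+j}=I_j\times(0,3N)\times(1,2).
\]
Let $u_a\ge0$ be the normalized Dirichlet ground state of $B_a$. On each square $Q_{ij}=I_j\times I_i$, the function $g=4\sin^2(\pi x_1)\sin^2(\pi x_2)$ has integral one. We denote the mean with respect to $g$ by $\langle\cdot\rangle_{ij}$. On the posts $Q_{ij}\times(-1,2)$, we set
\[
\rho_c=\tau_{ij}\,g\,\min\{1,2(x_3+1),2(2-x_3)\}^2,\qquad\tau_{ii}=N^{-2},\quad\tau_{ij}=\tau\ \text{ for }i\ne j.
\]
The mass of $\rho_c$ is $m_c\le6/N$. With $\nu=\frac18-\frac{m_c}{2N}$, the function $\rho_A=\nu\sum_au_a^2+\rho_c$ has mass $N/4$. We obtain $\rho$ by adding the squares of the normalized Dirichlet ground states of $p-N/4$ disjoint cubes of side length $(\theta/\tau)^{1/2}$, placed away from the support of $\rho_A$. Since $\rho\mapsto T(\sqrt\rho)$ is subadditive, $T(\sqrt\rho)\le CN$. For a frame $\ub=\sqrt\rho\,\nb$ with $|\nb|=1$, we have
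\[
T(\ub)=T(\sqrt\rho)+T_0(\ub),\qquad T_0(\ub)=\int\rho\,|\nabla\nb|^2\dd x.
\]

\emph{An ensemble.} Choose unit vectors $\bm e_1,\dots,\bm e_N\in\R^N$ with pairwise inner products $s=(3-4m_c)/(N-1)$. Let $\bm e=\bm e_i$ on $B_i\cup B_{N+i}$. On $Q_{ij}\times[0,1]$, let $\bm e$ run from $\bm e_i$ to $\bm e_j$ along the shortest arc with constant speed in $x_3$. The frame $\sqrt{\rho_A}\,\bm e$ is Lipschitz continuous, and its Gram matrix has norm at most $2\nu(1+(N-1)s)+m_c\le1$. Together with the ground states of the cubes, it forms an ensemble $\ch$ with density $\rho$ and
\begin{equation}\label{eq:competitor}
T_0(\ch)=\tau N(N-1)\arccos^2s\le\tau\big(\tfrac{\pi^2}4N(N-1)-3\pi N+C\big).
\end{equation}

\emph{Rigidity of the rods.} Now let $\ph=\sqrt\rho\,\nb\in\St$ have density $\rho$. Set $E_a=\int u_a^2|\nabla\nb|^2$. Let $E$ be the sum of all $E_a$, the integrals of $\rho_c|\nabla\nb|^2$ over the posts with $i=j$, and the integrals of $\rho|\nabla\nb|^2$ over the cubes. We abbreviate $Z=\theta^{-1}N^3E+1$.

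The vectors $\kb_a=\nu^{-1/2}\int u_a\ph$ satisfy Bessel's inequality
\begin{equation}\label{eq:Bessel}
\Big|\sum_{a\in J}\kb_a\Big|^2\le|J|/\nu\qquad\text{for every index set }J.
\end{equation}
Since $\int_{B_a}\rho_c\le2N^{-2}$, they differ from the means $\int u_a^2\nb$ by at most $C/N$. The Dirichlet spectral gap of $B_a$ is of order $N^{-2}$, so the variance of $\nb$ with respect to $u_a^2\dd x$ is at most $CN^2E_a$. In particular,
\begin{equation}\label{eq:length}
|\kb_a|\le2,\qquad1-|\kb_a|^2\le C(N^2E_a+N^{-1}).
\end{equation}
For $i\le N$, let $\bar\nb_i(x_1)$ be the mean of $\nb$ over a cross-section of $B_i$ with the weight $\sin^2(\pi x_2)\sin^2(\pi x_3)$. For $x_1\in(N,2N)$, the function $u_i^2$ is at least $2/N$ times this weight. Hence, $\int_N^{2N}|\bar\nb_i'|^2\le CNE_i$, and the variance bound gives
\begin{equation}\label{eq:along}
\sup_{(N,2N)}|\bar\nb_i-\kb_i|+\int_N^{2N}|\bar\nb_i'|\dd x_1\le C\big(N\sqrt{E_i}+N^{-1}\big).
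\end{equation}
Let $\nb^-$ and $\nb^+$ be the traces of $\nb$ at $x_3=-\theta/N$ and $x_3=1+\theta/N$. The Cauchy--Schwarz inequality shows that $|f(-\theta/N)|^2\le C\int_{-1}^0\sin^2(\pi t)(|f|^2+\theta^{-1}N|f'|^2)\dd t$. We apply this to $\nb-\bar\nb_i$ on vertical lines and use the spectral gap of the unit square on the cross-sections. This gives
\begin{equation}\label{eq:across}
\sum_j\big\langle|\nb^--\bar\nb_i|^2\big\rangle_{ij}\le C\theta^{-1}N^2E_i.
\end{equation}
Analogous estimates hold for the upper rods and $\nb^+$. For $\sigma_{ij}=\langle\nb^-\cdot\nb^+\rangle_{ij}$, the posts with $i=j$ yield
\begin{equation}\label{eq:diagonal}
\sum_i(1-\sigma_{ii})=\frac12\sum_i\big\langle|\nb^+-\nb^-|^2\big\rangle_{ii}\le N^2E.
\end{equation}
Combining \eqref{eq:along}--\eqref{eq:diagonal}, we arrive at
\begin{equation}\label{eq:deviation}
\sum_{i,j}\big\langle|\nb^--\kb_i|^2+|\nb^+-\kb_{N+j}|^2\big\rangle_{ij}+N\sum_i|\kb_i-\kb_{N+i}|^2\le CZ.
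\end{equation}

\emph{The sum of the $\sigma_{ij}$.} By \eqref{eq:Bessel}, we have $\sum_{i,j}\kb_i\cdot\kb_{N+j}\le\frac14|\sum_a\kb_a|^2\le4N+C$. We expand $\sigma_{ij}$ around $\kb_i\cdot\kb_{N+j}$. The quadratic terms add up to at most $CZ$ by \eqref{eq:deviation}. In the linear term $\sum_{i,j}\langle\nb^--\kb_i\rangle_{ij}\cdot\kb_{N+j}$, the part $\nb^--\bar\nb_i$ contributes at most $CN^2\sqrt{E/\theta}$ by \eqref{eq:across}. For the part $\bar\nb_i-\kb_i$, a summation by parts in $j$, \eqref{eq:Bessel}, and \eqref{eq:along} give the bound $C(N^2\sqrt E+\sqrt N)$. The other linear term is treated in the same way. With \eqref{eq:diagonal}, we get
\begin{equation}\label{eq:linear}
\sum_{i\ne j}\sigma_{ij}\le3N+C\big(N^2\sqrt{E/\theta}+\sqrt N+Z\big).
\end{equation}

\emph{The sum of their squares.} We apply \eqref{eq:purity} in a basis which contains the $u_a$ and all Dirichlet eigenfunctions of the cubes. Here, $F$ labels the $u_a$, so that $\re K_{ab}=\nu\,\kb_a\cdot\kb_b$. The diagonal entries of $P$ for the remaining basis functions outside the cubes add up to $N/4-\tr K$, which is at most $CZ$ by \eqref{eq:length}. Each cube carries mass one and has the spectral gap $3\pi^2\tau/\theta$. Hence, the cubes contribute at most $\theta E/\tau\le Z$ to the sum in \eqref{eq:purity}. Since $\nu\le1/8$, we obtain
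\[
\sum_{a,b=1}^{2N}(\kb_a\cdot\kb_b)^2\ge8N-CZ.
\]
By \eqref{eq:deviation}, each of the four $N\times N$ blocks of $[\kb_a\cdot\kb_b]$ has Frobenius distance at most $C\sqrt Z$ from $[\sigma_{ij}]$. Using $x^2\le\frac43y^2+4(x-y)^2$, we find that $\sum_{i,j}\sigma_{ij}^2\ge\frac32N-CZ$. As $|\sigma_{ii}|\le1$, this implies
\begin{equation}\label{eq:quadratic}
\sum_{i\ne j}\sigma_{ij}^2\ge N/2-CZ.
\end{equation}

\emph{Comparison.} The energy of $\nb$ on a vertical segment between the two traces is at least $(1+2\theta/N)^{-1}\arccos^2(\nb^-\cdot\nb^+)$. The second derivative of $\arccos^2$ is at least $2/3$, so that $\arccos^2t\ge\pi^2/4-\pi t+t^2/3$ on $[-1,1]$. Jensen's inequality, \eqref{eq:linear}, \eqref{eq:quadratic}, and $\nu\ge1/10$ lead to
\[
T_0(\ph)\ge\frac E{10}+\tau\Big(\frac{\pi^2}4N(N-1)-3\pi N+\frac N6\Big)-C\tau\Big(\theta N+\sqrt N+Z+N^2\sqrt{E/\theta}\Big).
\]
Here, $\tau Z=\theta E+\tau$. By Young's inequality, the last error term is at most $E/20+C\theta\tau N$. We now fix a sufficiently small absolute constant $\theta$. For large $N$, a comparison with \eqref{eq:competitor} gives $T(\ph)\ge T(\ch)+\tau N/12$. Since $T(\ch)\le CN$ and $\tau\ge\theta^2p^{-3/4}$, the proof is complete.
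\end{proof}

\section{Conclusion}
For a large number $p$ of complex orbitals, a critical point of Morse index at most $p/6$ has a nearly minimal kinetic energy among all states of its density. For the defocusing Gross--Pitaevskii interaction, it is also nearly a ground state, uniformly in the interaction strength and without a spectral gap. The error is of order $p^{-1/2}$ relative to the kinetic energies. In the comparison with fractional occupations, this rate is optimal for dimension-independent constants. In $\R^3$, the best exponent for the quotient $\TS/\Te$ lies between $1/2$ and $3/4$, and we do not know its value. We also leave open whether the additional term for real orbitals is needed and to what extent the estimates carry over to spatial discretizations.

\end{document}
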